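\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Cc}{\mathcal{C}}\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Rc}{\mathcal{R}}\newcommand{\Ec}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
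\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bell}{\boldsymbol{\ell}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\peak}[1]{\lVert#1\rVert_{\mathrm{pk}}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}
\title{\LARGE \bf Safety Margins of Linear Feedback:\\ Guarantees, Near-Optimality of LQR, and Exponential Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear state feedback is attractive in safety-critical control because its gain margins can be certified. These margins guarantee stability, and leave open whether constraints still hold when the gain changes. We study this question for linear systems with $n$ states and time-varying actuator gain errors of relative size $\delta$. We first show that if the input sensitivity has $H_\infty$ norm at most $\gamma$ and $\delta\gamma<1$, then the peak input grows by at most an explicit factor that depends only on $n$ and $\delta\gamma$. This gives a robust safety guarantee for margin-certified controllers based on control barrier functions. Next, for bounded symmetric state and input constraints and $\delta\le1/2$, we show that a Linear Quadratic Regulator (LQR) is robustly safe on the largest safely stabilizable set of the nominal plant, shrunk by a factor $\mathrm{poly}(n)e^{O(\delta n)}$. We then construct single-input plants on which every static linear gain loses a factor $e^{\Omega(\delta n)}$, so the exponent has the optimal order. When the input matrix has full column rank, one suitably initialized integrator per input removes the exponential loss. Finally, a planar example shows that robustly invariant ellipsoids can lose an arbitrarily large factor.
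\end{abstract}

\section{Introduction}
Flight control systems and other safety-critical applications must respect state constraints and also meet robustness requirements. Control barrier functions (CBFs)~\cite{ames} address the first task, usually through a nonlinear safety filter. The stability and margins of such filters are difficult to certify, even for linear plants~\cite{dynamical,multi,margins,lawan}.

For this reason, Mestres, Mousavi, Ong, and Ames~\cite{source} proposed to enforce safety with static linear feedback. They characterize the gains that satisfy a family of high-order CBF (HOCBF) constraints globally, and they optimize a quadratic cost or a sensitivity bound over these gains. Their design is robustly stable, but it is guaranteed to be safe only for the nominal plant. Nonlinear filters can be made robust to gain errors~\cite{buch}, at the price of giving up linearity. This leaves a basic question: how much \emph{safety} does the gain margin of a linear controller provide?

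The difficulty is that margins bound energy, whereas safety concerns peaks. For a time-invariant system of order $n$, the peak-to-peak gain is at most $2n+1$ times the $H_\infty$ norm~\cite{boyddoyle,gcp}. Combined with a small-gain argument for peaks (cf.~\cite{khammash}), this covers only a fraction $1/(2n+1)$ of the margin. Exponential weighting and input-to-state stability arguments~\cite{zames,jlr} cover the whole margin, but their constants depend on the decay rate and the realization of the plant. Robustly invariant ellipsoids~\cite{lmi,kothare} give a convex design. They are known to overestimate nominal peaks by a factor $2n-1$ on stiff examples (cf.~\cite{abate}), and we will see that under gain errors their conservatism is unbounded. We are not aware of an earlier bound on the loss of safety that covers the whole margin and depends only on the order of the plant.

This paper makes four contributions. First, we prove such a bound (Theorem~\ref{thm:peak}), show that its exponent is exact to first order in the gain error, and apply it to the controllers of~\cite{source}. Second, for bounded symmetric constraints, we compare the robustly safe region of an LQR controller with the set of all states that any controller can safely stabilize in the absence of errors (Theorem~\ref{thm:lqr}). Third, we prove a lower bound that holds for every static linear gain (Theorem~\ref{thm:lower}). Together, these results show that for gain errors $\delta\le1/2$ the worst-case loss of the best static linear gain is
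\[
\exp\big(\Theta(\ln n+\delta n)\big).
\]
Thus LQR has a stability margin that is independent of $n$, while static linear feedback can guarantee a polynomial fraction of the safely stabilizable set only for time-varying gain errors $\delta=O(\ln n/n)$. Fourth, we show that the loss is polynomial if the error is time-invariant, or if initialized integral action is allowed.\footnote{Notation: We write $[n]=\{1,\dots,n\}$ and $\jj=\sqrt{-1}$. Vectors and matrices are bold. The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\norm{\cdot}$, and $\norm{\cdot}_F$. For a stable transfer matrix, $\norm{\bG}_\infty=\sup_{\omega\in\real}\norm{\bG(\jj\omega)}$, and $\bG*\bd$ is its response to $\bd$ from rest. For a signal, $\peak{\bw}$ is the essential supremum of $|\bw(t)|$ over $t\ge0$.}

\section{Background}

\subsection{Stability margins and gain errors}
Consider a stabilizable linear system
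\begin{equation}\label{eq:plant}
\dot\bx=\bA\bx+\bB\bw,\qquad \bw=\bu+\bd,
\end{equation}
with $\bx\in\real^n$. Here $\bu\in\real^m$ is the commanded input, $\bw$ is the applied input, and $\bd$ is the actuator error. The system is \emph{nominal} when $\bd=\bzero$.

\begin{definition}\longthmtitle{Perturbed trajectories}
Let $\delta\in[0,1)$. A \emph{$\delta$-trajectory} of a controller is a closed-loop solution of~\eqref{eq:plant} for which $\bd$ is measurable and
\begin{equation}\label{eq:sector}
|\bd(t)|\le\delta|\bw(t)|\quad\text{for almost all }t\ge0 .
\end{equation}
\end{definition}

For $m=1$, \eqref{eq:sector} says that $w=\theta(t)u$ with $\theta(t)\in[\frac1{1+\delta},\frac1{1-\delta}]$. The model covers time-varying gains, sector-bounded nonlinearities, and cross-coupling between actuators. It implies $|\bw|\le|\bu|/(1-\delta)$, so $\bw$ is locally bounded.

Let $\bu=-\bK\bx$ with $\bA_\bK=\bA-\bB\bK$ Hurwitz. The input sensitivity is $\bS_\bK(s)=\bI-\bK(s\bI-\bA_\bK)^{-1}\bB$, and
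\begin{equation}\label{eq:loop}
\bw=\bu_0+\bS_\bK*\bd,\qquad \bu_0(t)=-\bK e^{\bA_\bK t}\bx_0 ,
\end{equation}
where $\bx_0=\bx(0)$. If $\norm{\bS_\bK}_\infty\le\gamma$ and $\delta\gamma<1$, the small-gain theorem gives $\bd\in L^2$, so every $\delta$-trajectory converges to the origin. LQR controllers with identity input weight have $\gamma=1$, which is the classical gain margin $(\frac12,\infty)$~\cite{kalman,safonov}.

\begin{problem}\label{prob:peak}
Given $\norm{\bS_\bK}_\infty\le\gamma$, bound the peak of all $\delta$-trajectories in terms of the nominal peak, on the whole range $\delta\gamma<1$.
\end{problem}

\subsection{Linear controllers for HOCBF constraints}
Let $h_i(\bx)=\bc_i^\top\bx+\bar h_i$, $i\in[p]$, have relative degree $r_i$, and fix slopes $\alpha_{i,j}>0$. Set $\bPhi_i=\prod_{j=1}^{r_i}(\bA+\alpha_{i,j}\bI)$, $\alpha_i=\prod_{j=1}^{r_i}\alpha_{i,j}$, and $\bell_i^\top=\bc_i^\top\bA^{r_i-1}\bB$. The HOCBF constraints are
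\begin{equation}\label{eq:hocbf}
\bc_i^\top\bPhi_i\bx+\bell_i^\top\bw+\alpha_i\bar h_i\ge0,\qquad i\in[p].
\end{equation}
Define $h_{i,0}=h_i$ and $h_{i,j}=\dot h_{i,j-1}+\alpha_{i,j}h_{i,j-1}$ for $j<r_i$, and let $\bar\Cc$ be the set where all these functions are nonnegative. A trajectory that starts in $\bar\Cc$ and satisfies~\eqref{eq:hocbf} stays in $\bar\Cc$~\cite{xiao}. By~\cite[Section III]{source}, $\bw=-\bK\bx$ satisfies~\eqref{eq:hocbf} on all of $\real^n$ if and only if
\begin{equation}\label{eq:class}
\bar h_i\ge0\quad\text{and}\quad\bell_i^\top\bK=\bc_i^\top\bPhi_i,\qquad i\in[p].
\end{equation}

\subsection{Robustly safe regions}
To compare arbitrary controllers, we use the symmetric constraints
\begin{equation}\label{eq:box}
\Cc=\{\bx:|\bc_i^\top\bx|\le1,\ i\in[p]\},\qquad\Uc=[-1,1]^m,
\end{equation}
and assume that $\Cc$ is bounded. A trajectory is \emph{safe and convergent} if $\bx(t)\in\Cc$ and $\bu(t)\in\Uc$ for all $t\ge0$, and $\bx(t)\to\bzero$.

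Let $\Rc$ be the set of initial states from which some measurable input makes the nominal trajectory safe and convergent. It is a convex neighborhood of the origin, and no controller of any kind can safely stabilize a larger set. Let $\Rc_{\bK,\delta}$ be the set of initial states from which every $\delta$-trajectory of $\bu=-\bK\bx$ is safe and convergent. The \emph{loss} of $\bK$ is
\[
\kappa(\bK,\delta)=\inf\{\kappa>0:\Rc\subseteq\kappa\,\Rc_{\bK,\delta}\}.
\]

\begin{problem}\label{prob:design}
Find a gain $\bK$ with certified margins and a guaranteed bound on $\kappa(\bK,\delta)$.
\end{problem}

\begin{problem}\label{prob:limit}
Determine the growth of $\kappa_n(\delta)=\sup\inf_\bK\kappa(\bK,\delta)$, where the supremum is over all stabilizable plants with $n$ states and $m\le n$ inputs, and all bounded $\Cc$ in~\eqref{eq:box}.
\end{problem}

\section{From Stability Margins to Safety Margins}
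This section solves Problem~\ref{prob:peak}. The idea is to look backward from a fixed time on windows of all lengths. On each window, the recent past is controlled by the $H_\infty$ norm and the remote past by the impulse response.

\subsection{A peak bound on the whole margin}
The integral bound in the next lemma is classical~\cite{boyddoyle,gcp}. What we need in addition is that it is attained through a monotone majorant.

\begin{lemma}\longthmtitle{Monotone majorant}\label{lem:majorant}
Let $\bG(s)=\bD+\bH(s\bI-\bF)^{-1}\bE$ with $\bF\in\real^{n\times n}$ Hurwitz and $\norm{\bG}_\infty\le\gamma$. There is a nonincreasing function $g$ with $\norm{\bH e^{\bF t}\bE}\le g(t)$ for all $t\ge0$ and $\int_0^\infty g\le2n\gamma$.
\end{lemma}
\begin{proof}
We may assume that $\gamma=1$ and that the realization is minimal. By the bounded-real lemma~\cite[Section 2.7.3]{lmi}, there are coordinates in which
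\[
\begin{bmatrix}\bF+\bF^\top&\bE&\bH^\top\\ \bE^\top&-\bI&\bD^\top\\ \bH&\bD&-\bI\end{bmatrix}\preceq0 .
\]
Schur complements of two principal submatrices give $\bF+\bF^\top\preceq-\bE\bE^\top$ and $\bF+\bF^\top\preceq-\bH^\top\bH$. In particular $\norm{e^{\bF t}}\le1$, so $\phi(t)=\norm{\bH e^{\bF t}}_F$ and $\psi(t)=\norm{e^{\bF t}\bE}_F$ are nonincreasing. Moreover, both $\phi^2$ and $\psi^2$ are at most $-\frac{d}{dt}\norm{e^{\bF t}}_F^2$, so each has integral at most $n$. Take $g(t)=\phi(t/2)\psi(t/2)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

For $\eta\in[0,1)$, define
\begin{equation}\label{eq:Gamma}
\Gamma_n(\eta)=\frac1{1-\eta^{2/3}}\exp\Big(\frac{2n\eta}{(1-\eta^{2/3})^3}\Big).
\end{equation}

\begin{theorem}\longthmtitle{Peak bound under gain errors}\label{thm:peak}
Suppose that $\bA_\bK$ is Hurwitz, $\norm{\bS_\bK}_\infty\le\gamma$, and $\delta\gamma<1$. Then every $\delta$-trajectory of $\bu=-\bK\bx$ satisfies
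\[
\peak{\bw}\le\Gamma_n(\delta\gamma)\,\peak{\bu_0}.
\]
\end{theorem}
\begin{proof}
Let $\eta=\delta\gamma>0$ and $a=\eta^{2/3}$. Extend all signals by zero to negative times. Fix $T>0$, write $f(\sigma)=|\bw(T-\sigma)|$, and set
\[
M(\tau)=\sup_{\sigma\ge\tau}\Big(\frac1\sigma\int_0^\sigma f^2\Big)^{1/2},\qquad\tau>0 .
\]
This function is bounded and nonincreasing.

Fix $\tau>0$. Let $\bd'$ and $\bd''$ be the parts of $\bd$ supported on $[T-\tau/a,T]$ and on $(-\infty,T-\tau/a)$. On the window $[T-\tau,T]$, equation~\eqref{eq:loop} reads $\bw=\bu_0+\bS_\bK*\bd'+\bS_\bK*\bd''$.

By~\eqref{eq:sector}, the $L^2$ norm of $\bS_\bK*\bd'$ is at most $\eta\sqrt{\tau/a}\,M(\tau/a)$. Hence its root mean square on the window is at most $\eta a^{-1/2}M(\tau)=aM(\tau)$.

For the last term, let $g$ be the majorant of Lemma~\ref{lem:majorant} for $\bS_\bK$, and put $\varphi(\sigma)=\delta g((1-a)\sigma)$. Then $\varphi$ is nonincreasing and $\int_0^\infty\varphi\le2n\eta/(1-a)$. If $t$ is in the window and $\sigma\ge\tau/a$, then $t-(T-\sigma)\ge\sigma-\tau\ge(1-a)\sigma$. Therefore
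\[
|(\bS_\bK*\bd'')(t)|\le\int_{\tau/a}^\infty\varphi f .
\]
For every $\sigma\ge\tau/a$ we also have
\[
\int_{\tau/a}^\sigma f\le\sigma M(\sigma)\le\frac{\sigma-\tau}{1-a}M(\sigma)\le\frac1{1-a}\int_\tau^\sigma M .
\]
Since $\varphi$ is a nonnegative superposition of indicator functions of intervals $[0,\sigma]$, it follows that $\int_{\tau/a}^\infty\varphi f\le\frac1{1-a}\int_\tau^\infty\varphi M$.

Adding the three contributions gives
\[
\Big(\frac1\tau\int_0^\tau f^2\Big)^{1/2}\le\peak{\bu_0}+aM(\tau)+\frac1{1-a}\int_\tau^\infty\varphi M .
\]
The right side is nonincreasing in $\tau$, so it also bounds $M(\tau)$. Thus
\[
M(\tau)\le\frac{\peak{\bu_0}}{1-a}+\frac1{(1-a)^2}\int_\tau^\infty\varphi M .
\]
Gr\"onwall's inequality, applied backward from infinity, gives $M(\tau)\le\Gamma_n(\eta)\peak{\bu_0}$ for all $\tau>0$. Letting $\tau\to0$ bounds $|\bw(T)|$ at every Lebesgue point $T$ of $|\bw|^2$.
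\end{proof}

The bound does not involve the poles of the system or the number of inputs. It applies directly to the margin-certified gains of~\cite[Proposition 7]{source}.

\begin{corollary}\longthmtitle{Robust safety of HOCBF-based gains}\label{cor:hocbf}
Let $\bK$ satisfy~\eqref{eq:class} and the hypotheses of Theorem~\ref{thm:peak}. Suppose that $\bx_0\in\bar\Cc$ and
\[
\delta\,\Gamma_n(\delta\gamma)\,|\bell_i|\,\peak{\bu_0}\le\alpha_i\bar h_i,\qquad i\in[p].
\]
Then every $\delta$-trajectory from $\bx_0$ stays in $\bar\Cc$ and converges to the origin.
\end{corollary}
\begin{proof}
By~\eqref{eq:class}, the left side of~\eqref{eq:hocbf} equals $\alpha_i\bar h_i+\bell_i^\top\bd$. This is nonnegative by~\eqref{eq:sector} and Theorem~\ref{thm:peak}.
\end{proof}

\subsection{Sharpness of the exponent}
For small $\eta$, the exponent in~\eqref{eq:Gamma} is $(2+o(1))n\eta$. The constant $2$ cannot be lowered. The example below uses widely separated poles, like the stiff example of Feron recalled in~\cite{abate}.

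\begin{proposition}\longthmtitle{Exponential growth of the peak}\label{prop:two}
Let $n\ge2$, $\delta\in(0,1)$, and $\delta'=\delta/(1+6\delta)$. There are a single-input plant, a stabilizing gain with $\norm{S_\bK}_\infty=1$, and a $\delta$-trajectory with $\peak{u_0}=1$ and $\peak{w}\ge\frac12(1+2\delta')^{n-1}$.
\end{proposition}
\begin{proof}
Let $\lambda_l=J^{2l}$, where $J\to\infty$. Take $\bA=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, let $\bB$ be the vector of ones, and let $\bK$ place the poles at $-\lambda_l$. Then
\[
S_\bK(s)=\prod_{l=1}^n\frac{s-\lambda_l}{s+\lambda_l}=1+\sum_{l=1}^n\frac{\rho_l\lambda_l}{s+\lambda_l},
\]
with $\rho_l\to2(-1)^{n-l+1}$. Hence $w=u_0+d+\sum_ly_l$, where $\dot y_l=-\lambda_l(y_l-\rho_ld)$ and $y_l(0)=0$. Choose $\bx_0$ to be the eigenvector of $\bA_\bK$ for which $u_0(t)=e^{-\lambda_1t}$.

Put $v_i=(1+2\delta')^{i-2}$ and $d_1=0$. For $i=2,\dots,n$ in turn, hold $d$ at $d_i=\delta'v_i\operatorname{sign}\rho_i$ for a time $J/\lambda_i$. Afterwards set $d=0$.

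During stage $i$, the modes $l<i$ change by $o(1)$, while the modes $l\ge i$ move from $\rho_ld_{i-1}+o(1)$ to $\rho_ld_i+o(1)$. By induction, $u_0+\sum_{l<i}y_l=v_i+o(1)$ on this stage. Measuring $t$ from its start, we obtain
\[
w=v_i\pm d_i+(d_{i-1}-d_i)\sum_{l\ge i}\rho_le^{-\lambda_lt}+o(1).
\]
The alternating sum has modulus at most $2+o(1)$, so $w\ge(1-5\delta')v_i-o(1)$. Since $\delta'<\delta(1-5\delta')$, condition~\eqref{eq:sector} holds for large $J$. Just after the last stage, $w=v_{n+1}+o(1)$.
\end{proof}

\section{Optimal and Robustly Safe Controllers}
We now solve Problem~\ref{prob:design} with a single Riccati equation. Choose $\bQ\succ0$ and $q\ge1$ such that, for all $\bx$,
\begin{equation}\label{eq:weights}
\max_i(\bc_i^\top\bx)^2\le\bx^\top\bQ\bx\le q\max_i(\bc_i^\top\bx)^2 .
\end{equation}
Bryson's rule~\cite{bryson}, $\bQ=\sum_i\bc_i\bc_i^\top$, gives $q=p$. The John ellipsoid of $\Cc$~\cite{john} gives $q=n$. Let $\bP\succ0$ be the stabilizing solution of
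\begin{equation}\label{eq:are}
\bA^\top\bP+\bP\bA-\bP\bB\bB^\top\bP+\bQ=0,
\end{equation}
and let $\bK^\star=\bB^\top\bP$. Write $\bz=(\bQ^{1/2}\bx,\bu)$, and let $\bz_0$ be this signal along the nominal LQR trajectory from $\bx_0$. By construction $\bz_0$ has the least energy. We first show that its peak is also close to the least possible.

\begin{lemma}\longthmtitle{LQR nearly minimizes the peak}\label{lem:lqr}
Every nominal trajectory from $\bx_0$, under any input, satisfies
\[
\peak{\bz_0}\le2n(7+\ln n)\,\peak{\bz}.
\]
\end{lemma}
\begin{proof}
Assume $\peak{\bz}<\infty$ and use coordinates in which $\bP=\bI$. Put $\bF=\bA-\bB\bB^\top$ and $\bH=[\bQ^{1/2};-\bB^\top]$. Then $\bz_0(t)=\bH e^{\bF t}\bx_0$, and~\eqref{eq:are} becomes
\begin{equation}\label{eq:lossless}
\bF+\bF^\top+\bH^\top\bH=0 .
\end{equation}
Every nominal trajectory satisfies $\dot\bx=-\bF^\top\bx-\bH^\top\bz$. As $\bx$ is bounded and $\bF$ is Hurwitz, $\bx_0=\int_0^\infty e^{\bF^\top r}\bH^\top\bz(r)\,dr$. Consequently,
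\[
|\bz_0(t)|\le\peak{\bz}\int_0^\infty\norm{\bH e^{\bF r}e^{\bF^\top t}\bH^\top}\,dr .
\]
By Lemma~\ref{lem:majorant}, it suffices to show that $\bG_t(s)=\bH(s\bI-\bF)^{-1}e^{\bF^\top t}\bH^\top$ satisfies $\norm{\bG_t}_\infty\le7+\ln n$ for all $t>0$.

Define
\begin{equation}\label{eq:Theta}
\bTheta(s)=\bI-\bH(s\bI-\bF)^{-1}\bH^\top .
\end{equation}
By~\eqref{eq:lossless}, $\bTheta$ is unitary on the imaginary axis, and hence has norm at most one in the right half-plane. Also by~\eqref{eq:lossless}, $\bH(s\bI-\bF)^{-1}=\bTheta(s)\bH(s\bI+\bF^\top)^{-1}$. Dropping the unitary factor and taking the adjoint gives
\begin{align*}
\norm{\bG_t(\jj\omega)}&=\norm{\bH e^{\bF t}(\jj\omega\bI-\bF)^{-1}\bH^\top}\\
&=\norm{\bY(t)-\bTheta(\jj\omega)}\le1+\norm{\bY(t)},
\end{align*}
where $\bY(t)=\bI-\int_0^t\bH e^{\bF r}\bH^\top e^{-\jj\omega r}dr$.

We estimate $\bY(t)$ by Laplace inversion and integration by parts, a device borrowed from~\cite{leveque}. With $s=1/t+\jj\nu$,
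\[
\bY(t)=\frac1{2\pi}\int_{-\infty}^\infty\bTheta(s+\jj\omega)\frac{e^{st}}s\,d\nu .
\]
The range $|\nu|\le n/t$ contributes at most $\frac e\pi\operatorname{arsinh}n\le1+\ln n$. For the remaining range, note that~\eqref{eq:lossless} gives $\int_0^\infty\norm{\bH e^{\bF r}}_F^2dr=\int_0^\infty\norm{e^{\bF r}\bH^\top}_F^2dr=n$. Since $\bTheta'(s)=\bH(s\bI-\bF)^{-2}\bH^\top$, the Cauchy--Schwarz inequality and Parseval's identity yield $\int\norm{\bTheta'(s+\jj\omega)}\,d\nu\le2\pi n$. Integrating $e^{st}$ by parts, the range $|\nu|>n/t$ therefore contributes at most
\[
\frac e{2\pi t}\Big(\frac{2t}n+\frac tn\,2\pi n+\frac{2t}n\Big)\le e\Big(1+\frac2\pi\Big)<5 .
\]
The three terms come from the endpoints, from $\bTheta'/s$, and from $\bTheta/s^2$. Hence $\norm{\bY(t)}\le6+\ln n$.
\end{proof}

\begin{theorem}\longthmtitle{Robustly safe region of LQR}\label{thm:lqr}
Consider~\eqref{eq:plant} with the constraints~\eqref{eq:box}, where $\Cc$ is bounded. Let $\kappa_0=2n(7+\ln n)\sqrt{q+m}$. Then $\norm{\bS_{\bK^\star}}_\infty\le1$ and, for every $\delta\in[0,1)$,
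\[
\kappa(\bK^\star,\delta)\le\kappa_0\big(1+2n\delta\,\Gamma_n(\delta)\big).
\]
\end{theorem}
\begin{proof}
We keep the coordinates of Lemma~\ref{lem:lqr}. The sensitivity $\bS_{\bK^\star}$ is the lower right $m\times m$ block of~\eqref{eq:Theta}, which gives Kalman's inequality $\norm{\bS_{\bK^\star}}_\infty\le1$. In particular, all $\delta$-trajectories converge. Along them,
\[
\bz(t)=\bz_0(t)+\int_0^t\bH e^{\bF(t-r)}\bB\,\bd(r)\,dr .
\]
The matrix $-\bB$ consists of the last $m$ columns of $\bH^\top$. Applying Lemma~\ref{lem:majorant} to $\bTheta$ thus gives $\int_0^\infty\norm{\bH e^{\bF r}\bB}\,dr\le2n$. By Theorem~\ref{thm:peak} and $|\bu_0|\le|\bz_0|$,
\[
\peak{\bz}\le\big(1+2n\delta\,\Gamma_n(\delta)\big)\peak{\bz_0}.
\]
If $\bx_0\in\Rc$, then some nominal trajectory from $\bx_0$ has peak at most $\sqrt{q+m}$, so $\peak{\bz_0}\le\kappa_0$ by Lemma~\ref{lem:lqr}. Finally, $|\bz|\le1$ implies $\bx\in\Cc$ and $\bu\in\Uc$ by~\eqref{eq:weights}. The claim follows by scaling $\bx_0$.
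\end{proof}

The design does not require computing $\Rc$, and the same gain serves for every $\delta$.

\begin{remark}\longthmtitle{Time-invariant errors}\label{rem:lti}
{\rm Suppose instead that $\bd=\bDelta*\bw$, where $\bDelta$ is a stable time-invariant system of order $n_\Delta$, initially at rest, with $\norm{\bDelta}_\infty\le\delta<1$. This includes constant gain errors and finite-order phase errors. The map from $\bu_0$ to $\bz-\bz_0$ is then stable, strictly proper, and of order at most $n+n_\Delta$. Its $H_\infty$ norm is at most $2\delta/(1-\delta)$, because $\norm{\bTheta-\bI}_\infty\le2$. By Lemma~\ref{lem:majorant}, the loss of $\bK^\star$ against such errors is at most $\kappa_0\big(1+4(n+n_\Delta)\delta/(1-\delta)\big)$, which is polynomial.\demo}
\end{remark}

\section{Limits of Static Linear Feedback}
Proposition~\ref{prop:two} concerns one particular gain. We now show that, on suitable plants, the exponential loss affects all static gains. We then show that a controller with memory avoids it.

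\subsection{A lower bound for every gain}
The plant consists of slightly unstable oscillators on separated time scales. Stabilizing an oscillator forces a resonance in the sensitivity. A varying gain can then use the signal of the slower oscillators to excite the next one.

\begin{theorem}\longthmtitle{Exponential loss of static gains}\label{thm:lower}
Let $n\ge2$, $N=\lfloor n/2\rfloor$, and $\delta\in(0,1)$. There is a stabilizable single-input plant with $n$ states such that, for $\Cc=[-1,1]^n$ and $\Uc=[-1,1]$, every gain $\bK$ satisfies
\begin{equation}\label{eq:lower}
\kappa(\bK,\delta)\ge\max\Big\{N,\ \tfrac12\big(1+\tfrac\delta3\big)^{N-1}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $n=2N$. For odd $n$, append a decoupled stable state and start it at zero. For large $J$, put $\epsilon_l=J^{3l}$, $\omega_l=J^{3l+1}$, and $\lambda_l=\epsilon_l+\jj\omega_l$. Let $\bx$ consist of the real and imaginary parts of $\zeta_1,\dots,\zeta_N$, where
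\[
\dot\zeta_l=\lambda_l\zeta_l+\epsilon_lw,\qquad l\in[N].
\]
This plant is controllable. Any gain can be written as $\bK\bx=2\re\sum_lk_l\zeta_l$ with $k_l\in\mathbb C$. Suppose that, along a sequence $J\to\infty$, there are gains that violate~\eqref{eq:lower}.

\emph{Step 1: The gains are bounded.} A convergent nominal trajectory satisfies $\zeta_l(t)=-\int_t^\infty\epsilon_le^{\lambda_l(t-r)}u(r)\,dr$. So if $|u|\le1$, it stays in $\Cc$. In particular, $-\int_0^Te^{-\bA r}\bB u(r)\,dr\in\Rc$ whenever $|u|\le1$. Since $|\bK\bx|\le1$ on $\Rc_{\bK,\delta}$,
\[
\kappa(\bK,\delta)\ge\int_0^\infty\Big|\sum_l2\re\big(k_l\epsilon_le^{-\lambda_lr}\big)\Big|\,dr .
\]
The $l$-th term has $L^1$ norm $(4/\pi+o(1))|k_l|$. All but $o(1)|k_l|$ of it lies in $[1/(J\epsilon_l),J/\epsilon_l]$, and these intervals are disjoint. Hence, uniformly in $\bK$,
\begin{equation}\label{eq:sumk}
\kappa(\bK,\delta)\ge(4/\pi-o(1))\textstyle\sum_l|k_l| .
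\end{equation}
Passing to a subsequence, we may assume that $k_l\to k_l^*$.

\emph{Step 2: The sensitivity is resonant.} The loop transfer function is
\[
L(s)=\sum_l\Big(\frac{k_l\epsilon_l}{s-\lambda_l}+\frac{\bar k_l\epsilon_l}{s-\bar\lambda_l}\Big).
\]
Fix $l$ and a constant gain $\theta$, and substitute $s=\jj\omega_l+\epsilon_l\sigma$. Locally uniformly in $\sigma\in\mathbb C$,
\begin{equation}\label{eq:limit}
(\sigma-1)\big(1+\theta L(s)\big)\to\sigma-1+\theta k_l^* .
\end{equation}
By Hurwitz's theorem, $\bA-\theta\bB\bK$ has an eigenvalue $\jj\omega_l+\epsilon_l(1-\theta k_l^*+o(1))$. Since the loss is finite, this matrix is Hurwitz for $\theta=1/(1+\delta)$. Therefore $\re k_l^*\ge1+\delta$, and~\eqref{eq:sumk} gives $\kappa(\bK,\delta)>N$ for large $J$.

Now take $\theta=1$ and denote these eigenvalues by $\mu_l=-a_l+\jj\nu_l$. Then $a_l/\epsilon_l\to\re k_l^*-1\ge\delta$ and $\nu_l=\omega_l+O(\epsilon_l)$. With their conjugates, they are all the eigenvalues of $\bA_\bK$. Write the residue of $S_\bK=1/(1+L)$ at $\mu_l$ as $\rho_la_l$. By~\eqref{eq:limit}, $\rho_l\to-k_l^*/(\re k_l^*-1)$, so $\rho_l$ is bounded and $|\rho_l|\ge1$ for large $J$. Equation~\eqref{eq:loop} becomes
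\[
w=u_0+d+2\re\textstyle\sum_ly_l,\qquad\dot y_l=\mu_ly_l+\rho_la_ld,
\]
with $y_l(0)=0$.

\emph{Step 3: A cascade of resonances.} Since $\mu_1$ is not an eigenvalue of $\bA$, the gain $\bK$ does not vanish on the corresponding eigenvector of $\bA_\bK$. So we can choose $\bx_0$ with $u_0(t)=e^{-a_1t}\cos\nu_1t$. As $|u_0|\le1$, Step 1 shows that $\bx_0\in\Rc$.

Let $\delta'=\delta/3$, $v_i=(1+\delta')^{i-2}$, $t_1=0$, and $t_i=t_{i-1}+J/\epsilon_i$. For $i=2,\dots,N$, set
\[
d(t)=\frac{\delta'v_i}{|\rho_i|}\cos\big(\nu_i(t-t_i)-\arg\rho_i\big),\quad t\in[t_{i-1},t_i),
\]
and set $d=0$ afterwards.

A bounded complex exponential of frequency $\nu$, applied on any interval, contributes $O(a_l/|\nu-\nu_l|)$ to $y_l$ at all times. This is $O(1/J)$ for every component of $d$, except for the one with frequency $\nu_l$. Integrating that component gives, on $[t_{l-1},t_l]$,
\[
y_l(t)=\tfrac12\delta'v_l\,e^{\jj\nu_l(t-t_l)}\big(1-e^{-a_l(t-t_{l-1})}\big)+o(1).
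\]
We have $a_l(t_l-t_{l-1})\to\infty$ and $|\mu_l|(t_N-t_l)=O(1/J)$. Hence, for $l\ge2$, $2\re y_l=\delta'v_l+o(1)$ on $[t_l,t_N]$. Also, $u_0=1+o(1)$ and $y_1=o(1)$ on $[0,t_N]$.

On $[t_{i-1},t_i)$, the terms $u_0$ and $2\re y_l$ with $l<i$ thus add up to $v_i+o(1)$. The terms $d$ and $2\re y_i$ each have modulus at most $\delta'v_i+o(1)$, and the remaining terms are $o(1)$. So $w\ge(1-2\delta')v_i-o(1)$. Since $\delta'<\delta(1-2\delta')$, condition~\eqref{eq:sector} holds for large $J$.

We have constructed a $\delta$-trajectory from $\bx_0\in\Rc$ with $u(t_N)=v_{N+1}+o(1)$. Multiples of $\delta$-trajectories are $\delta$-trajectories, so $\kappa(\bK,\delta)\ge(1+\delta/3)^{N-1}-o(1)$. Together with Step 2, this contradicts the choice of the gains.
\end{proof}

This solves Problem~\ref{prob:limit} up to constants in the exponent.

\begin{corollary}\longthmtitle{Worst-case loss}\label{cor:order}
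There are absolute constants $c_1,c_2>0$ such that, for all $n\ge4$ and $\delta\in(0,\frac12]$,
\[
c_1(\ln n+\delta n)\le\ln\kappa_n(\delta)\le c_2(\ln n+\delta n).
\]
The upper bound is achieved by LQR.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:lqr} with $q=n$ and $m\le n$, and note that $\Gamma_n(\delta)\le3e^{40\delta n}$ for $\delta\le\frac12$. For the lower bound, Theorem~\ref{thm:lower} gives $\kappa_n(\delta)\ge N\ge2$, and hence also $\kappa_n(\delta)^2\ge(1+\delta/3)^{N-1}$.
\end{proof}

\subsection{Integral action removes the exponential loss}
The loss in Theorem~\ref{thm:lower} is not inherent in the gain error. To show this, we use a linear version of the integral sliding mode construction~\cite{utkin}. Suppose that $\bB$ has a left inverse $\bB^\dagger$, let $\bF=\bA-\bB\bK^\star$, and consider
\begin{equation}\label{eq:pi}
\bu=\beta(\bxi-\bB^\dagger\bx),\quad\dot\bxi=\bB^\dagger\bF\bx,\quad\bxi(0)=\bB^\dagger\bx_0 .
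\end{equation}

\begin{proposition}\longthmtitle{Polynomial loss with integrators}\label{prop:pi}
In the setting of Theorem~\ref{thm:lqr}, let $\bB$ have full column rank and let $\delta\in[0,1)$. For all sufficiently large $\beta$, every $\delta$-trajectory of~\eqref{eq:pi} with $\bx_0\in\Rc/(2\kappa_0)$ is safe and convergent.
\end{proposition}
\begin{proof}
We have $\dot\bu=-\beta(\bK^\star\bx+\bw)$ and $\bu(0)=\bzero$. Condition~\eqref{eq:sector} places $\bw$ in the ball with center $\bu/(1-\delta^2)$ and radius $\delta|\bu|/(1-\delta^2)$. Hence $\bu^\top\bw\ge|\bu|^2/(1+\delta)$ and, almost everywhere,
\[
\tfrac d{dt}|\bu|\le\beta\big(|\bK^\star\bx|-|\bu|/(1+\delta)\big).
\]
Moreover, $\be=\bx+\bB\bu/\beta-e^{\bF t}\bx_0$ satisfies $\dot\be=\bF\be-\bF\bB\bu/\beta$ and $\be(0)=\bzero$.

Fix $\sigma\ge0$ with $\bF+\sigma\bI$ Hurwitz, and let $\norm{\cdot}_\sigma$ denote the supremum of $e^{\sigma t}|\cdot|$ over $[0,T]$. The two equations give, uniformly in $T$,
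\begin{align*}
\norm{\bu}_\sigma&\le\big(1+\delta+O(1/\beta)\big)\norm{\bK^\star\bx}_\sigma,\\
\norm{\bx-e^{\bF t}\bx_0}_\sigma&\le O(1/\beta)\norm{\bu}_\sigma .
\end{align*}
For large $\beta$, it follows that $\norm{\bu}_\sigma\le(1+\delta+O(1/\beta))\norm{\bK^\star e^{\bF t}\bx_0}_\sigma$. Taking $\sigma>0$ proves convergence. Now take $\sigma=0$. Lemma~\ref{lem:lqr} gives $\peak{\bz_0}\le\frac12$, so $|\bu|\le\frac{1+\delta}2+O(1/\beta)$ and $|\bQ^{1/2}\bx|\le\frac12+O(1/\beta)$. Both bounds are below one for large $\beta$.
\end{proof}

The controller~\eqref{eq:pi} is linear, but it needs the stated initialization and a high gain. It may therefore be sensitive to noise and unmodeled dynamics, which we do not consider here.

\section{Example}
The usual way to certify robust safety of a linear gain is to find an ellipsoid that is invariant for all admissible gains~\cite{lmi,kothare}. Here we show that this method cannot give a bound like Theorem~\ref{thm:lqr}, even in the plane. Consider
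\begin{equation}\label{eq:example}
\dot x_1=\epsilon(x_1+w),\qquad\dot x_2=x_2+w,
\end{equation}
with $0<\epsilon<1$, $\Cc=[-1,1]^2$, and $\Uc=[-1,1]$. By Theorem~\ref{thm:lqr}, the loss of the LQR gain with $\bQ=\bI$ is bounded independently of $\epsilon$.

\begin{proposition}\longthmtitle{Unbounded conservatism of ellipsoids}\label{prop:ellipsoid}
Fix $\delta\in(0,1)$ and $\kappa>0$. For all sufficiently small $\epsilon$, there is no pair of a gain $\bK$ and an ellipsoid $\Ec=\{\bx:\bx^\top\bP\bx\le1\}$ such that $\Ec$ is invariant for all $\delta$-trajectories of~\eqref{eq:example} and $\Rc/\kappa\subseteq\Ec\subseteq\Rc_{\bK,\delta}$.
\end{proposition}
\begin{proof}
Suppose that such pairs exist along a sequence $\epsilon\to0$. As in Step 1 of Theorem~\ref{thm:lower}, the support function of $\Rc$ in direction $(b_1,b_2)$ is at least
\[
\int_0^\infty|b_1\epsilon e^{-\epsilon t}+b_2e^{-t}|\,dt\ge(1-o(1))(|b_1|+|b_2|).
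\]
So $\Ec$ contains a fixed ball. It also lies in $\Cc$, and $|\bK\bx|\le1$ on it. Passing to a subsequence, $\bP\to\bP_*\succ0$ and $\bK\to(k_1,k_2)$.

For $\theta=1/(1\pm\delta)$, the matrix $\bA-\theta\bB\bK$ is Hurwitz. In the limit, its trace gives $k_2\ge1+\delta$, and its determinant divided by $\epsilon$ gives $k_1+k_2\le1-\delta$. Thus $k_1\ne0$. Invariance gives $\bx^\top\bP(\bA-\theta\bB\bK)\bx\le0$ for all $\bx$. Dividing by $\theta$ and passing to the limit,
\[
(\bP_*\bx)_2\,\big(-k_1x_1+(1\pm\delta-k_2)x_2\big)\le0\quad\text{for all }\bx .
\]
A product of two nonzero linear forms has constant sign only if the forms are proportional. Hence the vectors $(-k_1,1+\delta-k_2)$ and $(-k_1,1-\delta-k_2)$ are proportional, which is impossible since $k_1\neq0$.
\end{proof}

\section{Conclusions}
A certified gain margin yields a safety margin, with a loss that is controlled by the order of the plant. For bounded symmetric constraints and time-varying gain errors $\delta\le1/2$, the worst-case loss of static linear feedback is $\exp(\Theta(\ln n+\delta n))$, and LQR attains this order. Time-invariant errors, or initialized integral action, reduce the loss to a polynomial. Our lower bounds use widely separated time scales, so individual plants may behave much better. We have not determined the best constant in the exponent over all static gains, nor the correct growth of the peak bound as $\delta\gamma\to1$.

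\end{document}
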